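# A Short Convergence Proof for the Blocked QR Recursion of LPV-MPC Condensing

Claude

*Autonomous unpublished manuscript*

***Abstract*— Cimini and Bemporad condense Linear Parameter-Varying Model Predictive Control (LPV-MPC) problems by a recursion of fixed-size QR decompositions. Their main result is that, for a constraint matrix of full column rank, the recursion factorizes the matrix and converges. We derive both claims from one $2\times2$ block identity, under the same rank assumption. Applying the identity to all block rows at once gives the factorization. Taking norms in it gives a telescoping sum, and hence convergence. The limits of the factors are stated under a normalization that can always be imposed, since without a convention they need not exist. The argument also bounds the stopping index independently of the horizon and gives the reconstruction error of early stopping in exact arithmetic.**

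***Index Terms*— Model predictive control, condensing, QR decomposition, block Toeplitz matrices, array algorithms.**

## I. Introduction

Embedded Model Predictive Control (MPC) must solve an optimization problem at every sample with limited computing power. The problem is often made smaller by *condensing*, which removes the equality constraints that describe the dynamics. Substituting the states is cheap but fragile for unstable models, while elimination by QR decomposition is robust but more expensive [2]. For Linear Parameter-Varying (LPV) models frozen along the horizon, Cimini and Bemporad [1] lower this cost with the `QR-AMPC` algorithm. It rests on two statements: a recursion of small QR decompositions factorizes the whole constraint matrix [1, Theorem 3.1], and the recursion converges [1, Theorem 3.2]. The second explains why the number of decompositions need not grow with the horizon.

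In [1], the factorization is obtained from two lemmas and an induction on matrices of growing size. Convergence is then approached through Weyl's inequalities and the monotonicity of the norms of the triangular factors and of their inverses. That argument is incomplete at two points. The uniform bound in [1, Eq. (36)] does not follow from the invertibility of each factor, and convergence of the norms does not by itself give convergence of the factors.

Closely related recursions are classical. Propagating a factor of the increment of a Riccati sequence is the idea of the Chandrasekhar and fast array algorithms of Morf, Sidhu, and Kailath [3], [4]. Elimination that preserves a shift structure is used for generalized Sylvester matrices [5] and in Schur-type algorithms [6]. The convergence of triangular factors of Toeplitz matrices is a basis of spectral factorization [7], [8], and is tied to the fixed-point iteration for $X+N'X^{-1}N=K$ [9], [10].

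### A. Contribution

We prove both theorems of [1] from the single identity (5) below. This identity is an array recursion of the type in [3], [4], and we claim no novelty for that device. Our contribution is to observe that the matrix products defining `QR-AMPC` have this form, and that each theorem then follows in a few lines, independently of the other. No eigenvalue inequality or Riccati theory is needed. Apart from the existence of QR decompositions, the only external result used is the existence and uniqueness of the Cholesky factor.

Section II defines the recursion. Section III proves the two theorems and applies them to early stopping. Section IV, on which nothing else depends, corrects a secondary statement of [1] about the offset vector in MPC.

### B. Notation and definitions

All matrices are real and arithmetic is exact. We write $X'$ for the transpose, $\|X\|_{\mathrm F}$ and $\|X\|_2$ for the Frobenius and spectral norms, and $I_k\otimes X$ for the block diagonal matrix with $k$ copies of $X$. Blank blocks are zero. For every symmetric positive definite $X$ there is exactly one upper triangular $T$ with positive diagonal such that $T'T=X$, called its Cholesky factor [11].

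## II. Problem statement

Let $S_x,S_z\in\mathbb R^{n_q\times n_q}$ and $S_y\in\mathbb R^{r_q\times n_q}$, with $r_q\ge1$, and set $m_q=n_q+r_q$. The matrix to be factorized has $q$ block columns:

$$
A=\begin{bmatrix}
S_y&&&\\ S_z&S_x&&\\ &S_y&&\\ &S_z&\ddots&\\ &&\ddots&S_x\\ &&&S_y\\ &&&S_z
\end{bmatrix}\in\mathbb R^{qm_q\times qn_q}. \tag{1}
$$

*Assumption 2.1:* The matrix $[S_y'\ \ S_z']'$ has full column rank.

This holds whenever $A$ has full column rank, as its first block column shows. The matrix $S_x$ is arbitrary and $S_z$ may be singular.

Starting from $G_1=S_y$ and $R_0=S_z$, the recursion of [1, Eqs. (18), (30)] computes, for $i\ge1$,

$$
\Gamma^{(i)}\begin{bmatrix}R_i\\ \mathbf 0\end{bmatrix}=\tilde A^{(i)}:=\begin{bmatrix}G_i\\ R_{i-1}\end{bmatrix},\qquad
\Gamma^{(i)}=\begin{bmatrix}\Gamma^{(i)}_{1,1}&\Gamma^{(i)}_{1,2}\\ \Gamma^{(i)}_{2,1}&\Gamma^{(i)}_{2,2}\end{bmatrix}, \tag{2a}
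$$

$$
G_{i+1}=\Big(\Gamma^{(1)}_{2,1}\cdots\Gamma^{(i-1)}_{2,1}\,\Gamma^{(i)}_{2,2}\Big)'S_x. \tag{2b}
$$

Here (2a) is a QR decomposition, so $\Gamma^{(i)}\in\mathbb R^{m_q\times m_q}$ is orthogonal and $R_i\in\mathbb R^{n_q\times n_q}$ is upper triangular. The blocks $\Gamma^{(i)}_{1,2}$ and $\Gamma^{(i)}_{2,1}$ are square, of orders $r_q$ and $n_q$, and an empty product is the identity. In [1], $R_i$ and $G_i$ are called $\hat R^{(i)}$ and $\Gamma_p^{(i)}$. By Assumption 2.1 and induction, $\tilde A^{(i)}$ has full column rank and $R_i$ is invertible for every $i\ge1$.

The limit of $\Gamma^{(i)}$ asserted in [1] is

$$
J=\begin{bmatrix}\mathbf 0&I_{r_q}\\ I_{n_q}&\mathbf 0\end{bmatrix}. \tag{3}
$$

Since QR decompositions are not unique, such a claim presupposes a choice of factors. In [1, Eq. (39)] the choice is made at the limit. We make it at every step $i\ge1$, in a way that agrees with that one:

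- **(N1)** $R_i$ has positive diagonal.
- **(N2)** $\Gamma^{(i)}_{1,2}$ is lower triangular with nonnegative diagonal.

Neither condition restricts the data. For (N1), change the signs of rows of $R_i$ together with the matching columns of $\Gamma^{(i)}$. For (N2), take a QR decomposition $\Gamma^{(i)\prime}_{1,2}=UT$ in which $T$ has nonnegative diagonal, and multiply the last $r_q$ columns of $\Gamma^{(i)}$ on the right by $U$. Both operations preserve (2a).

*Remark 2.1:* Some convention is unavoidable. Take $n_q=r_q=1$, $S_x=S_y=0$, and $S_z=1$. Then $\Gamma^{(i)}=-J$, $R_i=(-1)^i$ solves (2). So does $R_i=1$ with $\Gamma^{(i)}=\left[\begin{smallmatrix}0&(-1)^i\\1&0\end{smallmatrix}\right]$.

## III. Block QR decomposition from one identity

Define

$$
C_0=S_x,\qquad C_i=\Gamma^{(i)\prime}_{2,1}C_{i-1}. \tag{4}
$$

Then (2b) reads $G_{i+1}=\Gamma^{(i)\prime}_{2,2}C_{i-1}$, and the whole recursion becomes

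$$
\boxed{\;\Gamma^{(i)\prime}\begin{bmatrix}G_i&\mathbf 0\\ R_{i-1}&C_{i-1}\end{bmatrix}
=\begin{bmatrix}R_i&C_i\\ \mathbf 0&G_{i+1}\end{bmatrix}.\;} \tag{5}
$$

Indeed, the first block column of (5) is (2a), and the second consists of the formulas for $C_i$ and $G_{i+1}$.

The next theorem is [1, Theorem 3.1] with explicit factors. The number of steps, printed there as $n_q$, is $q$, as in [1, Algorithm 2].

***Theorem 3.1:*** Under Assumption 2.1, and for any choice of the decompositions (2a), the first $q$ steps of (2) give a QR decomposition $A=Q\,[R'\ \ \mathbf 0]'$, where

$$
R=\begin{bmatrix}R_1&C_1&&\\ &R_2&\ddots&\\ &&\ddots&C_{q-1}\\ &&&R_q\end{bmatrix},\qquad Q=Q^{(1)}\cdots Q^{(q)}, \tag{6a}
$$

$$
Q^{(i)}=\operatorname{diag}\big(I_{(i-1)n_q},\ I_{q-i+1}\otimes\Gamma^{(i)},\ I_{(i-1)r_q}\big). \tag{6b}
$$

*Proof:* Let $M^{(i)}$ be the matrix of the form (1) with $q-i$ block columns and with $(C_i,G_{i+1},R_i)$ in place of $(S_x,S_y,S_z)$. Thus $M^{(0)}=A$, and $M^{(q)}$ is empty.

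Split $M^{(i-1)}$ into block rows of height $m_q$. Each is a shifted copy of the array multiplied by $\Gamma^{(i)\prime}$ in (5), except that the last one lacks the second block column. We can therefore apply (5) to all of them at once:

$$
\big(I_{q-i+1}\otimes\Gamma^{(i)}\big)'M^{(i-1)}=
\left[\begin{array}{c|ccc}
R_i&C_i&&\\ \hline
&G_{i+1}&&\\
&R_i&\ddots&\\
&&\ddots&C_i\\
&&&G_{i+1}\\
&&&R_i\\ \hline
\mathbf 0&\mathbf 0&\cdots&\mathbf 0
\end{array}\right]. \tag{7}
$$

The middle right block is $M^{(i)}$. Above it is the $i$-th block row of $R$, and below it are $r_q$ zero rows. For $i=q$, only the first block column is present.

The matrix $Q^{(i)\prime}$ performs (7) while leaving unchanged the $(i-1)n_q$ top rows and $(i-1)r_q$ bottom rows produced earlier. Hence $Q^{(q)\prime}\cdots Q^{(1)\prime}A=[R'\ \ \mathbf 0]'$, with $Q$ orthogonal and $R$ upper triangular. ■

### A. Convergence of the recursion

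We need the familiar continuity of the Cholesky factor, in the following form.

*Lemma 3.1:* Let $T_i$ be square upper triangular matrices with nonnegative diagonal. If $T_i'T_i$ tends to a positive definite matrix $X$, then $T_i$ tends to the Cholesky factor of $X$.

*Proof:* See the Appendix. ■

We can now prove the main result. Parts (b) and (c) are the two limits of [1, Theorem 3.2], and part (a) is an additional estimate.

***Theorem 3.2:*** Under Assumption 2.1, recursion (2) has the following properties.

(a) For any choice of the decompositions (2a),

$$
\sum_{i=2}^{\infty}\|G_i\|_{\mathrm F}^2\le\|S_x\|_{\mathrm F}^2. \tag{8}
$$

(b) With (N1), $\tilde A^{(i)}\to[\mathbf 0\ \ \bar R']'$ for an invertible upper triangular matrix $\bar R$.

(c) With (N1) and (N2), $\Gamma^{(i)}\to J$.

*Proof:* Since $\Gamma^{(i)}$ is orthogonal, the second block column of (5) gives

$$
\|G_{i+1}\|_{\mathrm F}^2=\|C_{i-1}\|_{\mathrm F}^2-\|C_i\|_{\mathrm F}^2 .
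$$

The sum over $i\ge1$ telescopes, which proves (a).

The first block column of (5) gives $R_i'R_i=R_{i-1}'R_{i-1}+G_i'G_i$, so

$$
R_i'R_i=R_1'R_1+\sum_{j=2}^{i}G_j'G_j .
$$

By (8) the series converges absolutely. The limit of $R_i'R_i$ is positive definite, because $R_1'R_1$ is and the other terms are positive semidefinite. By (N1) and Lemma 3.1, $R_i$ tends to the Cholesky factor $\bar R$ of this limit. As $G_i\to\mathbf 0$ by (8), this proves (b).

By (2a) and (b), the first block column of $\Gamma^{(i)}$ is $\tilde A^{(i)}R_i^{-1}\to[\mathbf 0\ \ I_{n_q}]'$. The diagonal blocks of $\Gamma^{(i)}\Gamma^{(i)\prime}=I$ then give

$$
\Gamma^{(i)}_{2,2}\Gamma^{(i)\prime}_{2,2}=I-\Gamma^{(i)}_{2,1}\Gamma^{(i)\prime}_{2,1}\to\mathbf 0,\qquad
\Gamma^{(i)}_{1,2}\Gamma^{(i)\prime}_{1,2}=I-\Gamma^{(i)}_{1,1}\Gamma^{(i)\prime}_{1,1}\to I_{r_q}.
$$

The first limit implies $\Gamma^{(i)}_{2,2}\to\mathbf 0$. The second, with (N2) and Lemma 3.1 applied to $\Gamma^{(i)\prime}_{1,2}$, implies $\Gamma^{(i)}_{1,2}\to I_{r_q}$. This proves (c). ■

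*Remark 3.1:* The proof also covers implementations that enforce neither (N1) nor (N2). Choose diagonal sign matrices $D_i$ and orthogonal matrices $U_i$ so that $D_iR_i$ and $\Gamma^{(i)}_{1,2}U_i$ have the forms required there. Since (8) and the formula for $R_i'R_i$ need no normalization, the same steps give

$$
D_iR_i\to\bar R,\qquad \operatorname{diag}(I_{r_q},D_{i-1})\,\Gamma^{(i)}\operatorname{diag}(D_i,U_i)\to J.
$$

*Remark 3.2:* Comparing blocks in $R'R=A'A$ shows that $X_i=R_i'R_i$ satisfies $X_{i+1}=K-N'X_i^{-1}N$, where $N=S_z'S_x$ and $K=S_x'S_x+S_y'S_y+S_z'S_z$. This is the iteration of [9], [10], started at $K-S_x'S_x$ instead of the usual $K$. A proof along that route would have to derive this equation from (2), establish convergence from this starting point, and then return to $G_i$, $R_i$, and $\Gamma^{(i)}$. The telescoping sum replaces the first two steps.

### B. Early stopping

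Given a tolerance $\epsilon_c>0$, `QR-AMPC` halts at the first step $i_c\ge1$ with $\|G_{i_c+1}\|_{\mathrm F}\le\epsilon_c$. It then completes the factors as if $G_{i_c+1}$ were zero. In (6), this amounts to using $\Gamma^{(j)}=J$, $R_j=R_{i_c}$, and $C_j=C_{i_c}$ for $j>i_c$. Call the resulting factors $\tilde Q$ and $\tilde R$, and note that $\tilde Q$ is still orthogonal.

***Corollary 3.1:*** Under Assumption 2.1, $i_c\le1+\|S_x\|_{\mathrm F}^2/\epsilon_c^2$. Moreover, for every $q>i_c$,

$$
\big\|\tilde Q\,[\tilde R'\ \ \mathbf 0]'-A\big\|_2=\|G_{i_c+1}\|_2\le\epsilon_c. \tag{9}
$$

*Proof:* By (8), $i_c$ is finite. Each of $G_2,\dots,G_{i_c}$ has Frobenius norm above $\epsilon_c$, so (8) also gives the bound on $i_c$.

Now consider the submatrix $M^{(i_c)}$ of $Q^{(i_c)\prime}\cdots Q^{(1)\prime}A$, and set its copies of $G_{i_c+1}$ to zero. They occupy disjoint rows and columns, so this perturbation has spectral norm $\|G_{i_c+1}\|_2$. When the $G$ blocks vanish, (5) holds with $J$ as the orthogonal factor and with the $R$ and $C$ blocks unchanged. By (7), the remaining steps thus reduce the perturbed matrix exactly to $[\tilde R'\ \ \mathbf 0]'$. Orthogonal invariance of the norm gives (9). ■

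Both the number of decompositions and the reconstruction error are therefore bounded independently of $q$. The bound on $i_c$ is a worst-case guarantee, far above the step counts observed in [1].

## IV. Consequences for Model Predictive Control

Consider the model $x_{j+1}=\mathcal Ax_j+\mathcal Bu_j$ over a horizon $p=q$, and let $z=[u_0'\ x_1'\ \cdots\ u_{p-1}'\ x_p']'$. The dynamics read $A'z=b$, with

$$
S_x=-\mathcal A',\qquad S_y=-\mathcal B',\qquad S_z=I,\qquad b=[(\mathcal Ax_0)'\ \ \mathbf 0]'.
$$

Assumption 2.1 holds because $S_z=I$. Section III therefore applies to every such model, stable or not.

Condensing also requires the offset $s=E\bar s$, where $E=AR^{-1}$ consists of the first $pn_q$ columns of $Q$ and $R'\bar s=b$. Split $s$ and $\bar s$ into $p$ blocks each. In [1, Theorem 4.1] it is stated that $s_i\to\mathbf 0$ if the spectral radius satisfies $\rho(\mathcal A)\le1$. This can fail when $\rho(\mathcal A)=1$. For $\mathcal A=I_2$, $\mathcal B=[1\ \ 0]'$, and $x_0=[0\ \ 1]'$, the second state equals $1$ along every trajectory. Since $A's=b$, it follows that $\|s_i\|_2\ge1$ for all $i$.

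The following version covers all stabilizable pairs $(\mathcal A,\mathcal B)$, and in particular the case $\rho(\mathcal A)<1$.

***Theorem 4.1:*** Suppose that some trajectory from $x_0$ satisfies $c:=\sum_{j\ge0}(\|u_j\|_2^2+\|x_{j+1}\|_2^2)<\infty$. Then $\sup_{p\ge i}\|s_i\|_2\to0$ as $i\to\infty$.

*Proof:* Let $z$ collect the first $p$ steps of that trajectory. From $R'E'z=A'z=b$ we get $\bar s=E'z$, so $\|\bar s\|_2^2\le c$. By (6a) and forward substitution, $\bar s_j$ is the same for all $p\ge j$. Hence $\sum_{j\ge1}\|\bar s_j\|_2^2\le c$.

The matrix $E=AR^{-1}$ has orthonormal columns, and it is block upper triangular because $A$ and $R$ are. Therefore $\|s_i\|_2^2\le\sum_{j\ge i}\|\bar s_j\|_2^2$, which is the tail of a convergent series. ■

## V. Conclusions

The recursion behind `QR-AMPC` is one orthogonal transformation of a $2\times2$ block array. Applied to every block row, it reproduces the constraint structure with one block column fewer, which proves the factorization. Because it preserves norms, the blocks to be eliminated are square summable, which proves convergence of the normalized factors. Both results need only the full column rank assumption of [1].

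## Appendix

### Proof of Lemma 3.1

The sequence $T_i$ is bounded, since $\|T_i\|_{\mathrm F}^2=\operatorname{tr}(T_i'T_i)$ converges. Any limit point $T$ is upper triangular with nonnegative diagonal and satisfies $T'T=X$. As $X$ is invertible, the diagonal of $T$ is positive, so $T$ is the Cholesky factor of $X$. A bounded sequence with a single limit point converges to it. ■
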